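# A Denjoy–Carleman threshold for the concentration of measure-valued solutions of parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment-sum-of-squares approach replaces a nonlinear PDE by linear equations on a measure in the state and its first derivatives. For reaction-diffusion equations, it was recently shown that one finite moment in the derivative variables forces this measure to concentrate on the solution. We ask how many moments are needed when the nonlinearity grows like the $p$-th power of the gradient. For scalar equations with $p>2$, and for systems with $p\ge2$, finiteness of all moments is not enough. Suppose that the $L^k$ norm of the gradient variable is $O(M_k)$. For a nondegenerate scalar equation, we prove that concentration holds if and only if $\sum_k M_k^{2-p}=\infty$. When the series converges, the linear equations have solutions supported near every supersolution of $\partial_ty-\Delta y=|\nabla y|^p$. For nonlinearities of odd degree, they have solutions supported near every smooth function with the prescribed data. For systems the optimal condition is $\sum_kM_k^{2-2p}=\infty$. In particular, Gaussian tails are the critical ones for the harmonic map heat flow into the sphere.

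## 1 Introduction

The moment-sum-of-squares (SOS) hierarchy [3] was extended to nonlinear PDEs by Korda, Henrion and Lasserre [2]. A solution is represented by the occupation measure of its graph and of its first derivatives. The PDE becomes a family of linear equations on that measure, and these are truncated to semidefinite programs. The method recovers the solution only if the linear equations have no spurious solutions. Otherwise there is a *relaxation gap*.

For variational problems, the gap is absent under convexity assumptions and can be present without them [4, 5, 6]. For scalar conservation laws it is removed by entropy inequalities [7], following DiPerna [8].

For parabolic equations, the closest work is that of Lebarbé, Flayac, Fournié, Henrion and Korda [1], on $\partial_ty-\Delta y=f(t,x,y)$. Their *energy measure-valued* (emv) solutions are Young measures in which the state ranges over a compact set and the derivative variables are unbounded, with one finite moment. They prove that every emv solution concentrates on the solution of the PDE. They also propose systems with gradient-dependent nonlinearities as a possible extension.

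This paper examines the moment hypothesis, whose role in [1] is to make the integrals meaningful: *how much integrability of the gradient variable does concentration require?* For functions the answer is classical. If $f$ grows like $|\nabla y|^p$, a weak solution with $\nabla y\in L^k$ for one $k>p(n+2)$ has a bounded gradient, and is therefore unique. One might expect some finite moment to suffice for measures too. We show that it does not, and we find the condition that replaces it.

Suppose that the $L^k$ norm of the gradient variable is $O(M_k)$ as $k\to\infty$. Theorem 1 gives concentration under the following conditions.

| growth in the gradient | scalar equations | systems |
|---|---|---|
| $p<2$ | no condition | no condition |
| $p=2$ | no condition | $\sum M_k^{-2}=\infty$ |
| $p>2$ | $\sum M_k^{-(p-2)}=\infty$ | $\sum M_k^{-(2p-2)}=\infty$ |

These conditions have the form of the Denjoy–Carleman criterion for quasi-analyticity. Our main contribution is that they are necessary.

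In the scalar case, necessity holds for every equation and every solution satisfying a nondegeneracy condition (Theorem 2). The failure can be total. For polynomial nonlinearities of odd degree, the relaxation is exact when the series diverges, and it gives only the trivial bound on any integral cost of the state when the series converges (Corollary 1). For systems, we prove necessity for the harmonic map heat flow into $S^2$ with constant data, and for an explicit system for each $p>2$ (Theorem 3). All the counterexamples have finite moments of every order and satisfy the linear constraints of both [1] and [2].

Several ingredients come from earlier work.

- The comparison of a measure-valued solution with a strong one follows [9] and [1].
- Combining the growth of $L^k$ norms with an Osgood argument is Yudovich's idea [10]. For scalar equations we run that argument in the state variable instead of time, on level-set energies of the kind used by Talenti [11].
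- Quadratic growth is a known borderline for scalar uniqueness [12, 13]. Delbaen, Hu and Bao [14] proved that superquadratic backward stochastic differential equations have non-unique bounded solutions, because large noise creates an even larger drift. The same mechanism underlies Theorem 2.
- Theorem 3 exploits the loss of convexity beyond a hemisphere, whose role in uniqueness is familiar from Kendall's work [15].

Non-uniqueness of weak solutions is known for viscous Hamilton–Jacobi equations and for the harmonic map heat flow; see for instance [16, 17]. Those examples need gradients of low integrability. To our knowledge, neither the failure of concentration with all moments finite nor the thresholds above have appeared before.

Sections 2 and 3 fix the notations and the PDE. Section 4 defines the measure-valued solutions and states the three theorems, which are proved in Sections 5, 6 and 7. Section 8 draws the consequences for occupation measure relaxations, and Section 9 concludes. Two supporting propositions are proved in the appendices.

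## 2 Notations

Let $T>0$, let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded domain with smooth boundary and outward normal $\eta$, and set $Q=(0,T)\times\Omega$. The operators $\nabla$, $\Delta$ and $\operatorname{div}$ act in space unless indicated otherwise, and $|\cdot|$ is the Euclidean norm. The space $W^{2,1}_q(Q)$ consists of the functions $v$ such that $v,\nabla v,\nabla^2v,\partial_tv\in L^q(Q)$.

We write $\langle\mu,g\rangle$ for the integral of $g$ against $\mu$, and $\mathbb E$ for the expectation over an auxiliary random variable with finitely many values. Positive constants $c$ and $C$ may change from line to line.

## 3 Problem formulation

For an unknown $y\colon Q\to\mathbb R^m$, consider
$$
\partial_ty-\Delta y=f(t,x,y,\nabla y)\ \text{ in }Q,\qquad y=0\ \text{ on }[0,T]\times\partial\Omega,\qquad y(0,\cdot)=y_0. \tag{1}
$$

**Assumption 1.** The map $f\colon\overline Q\times\mathbb R^m\times\mathbb R^{m\times n}\to\mathbb R^m$ is of class $C^1$. There is $p\ge1$ such that $|f(t,x,y,\xi)|\le C(1+|\xi|^p)$, locally uniformly in $y$.

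We use three facts of linear parabolic theory for scalar functions, valid for $q>n+2$; see [18, Chapters II–IV].

- **(P1)** The $W^{2,1}_q$ norm of $v$ controls a Hölder norm of $v$ and $\nabla v$ on $\overline Q$.
- **(P2)** For bounded coefficients $b_0,b_1$, the operator $\partial_t-\Delta+b_1\cdot\nabla+b_0$ is an isomorphism onto $L^q(Q)$ from the subspace of $W^{2,1}_q(Q)$ with zero initial and lateral values.
- **(P3)** If $v\in W^{2,1}_q(Q)$ and $\partial_tv-\Delta v$ is Hölder continuous, then $\partial_tv$ and $\nabla^2v$ are continuous in $Q$. On compact subsets of $Q$ they are bounded in terms of that Hölder norm and of $\|v\|_\infty$.

Let $X$ be the set of $v\in\bigcap_{q<\infty}W^{2,1}_q(Q;\mathbb R^m)$ that take the initial and boundary values in (1). The *residual* of $v\in X$ is
$$\operatorname{Res}(v)=\partial_tv-\Delta v-f(t,x,v,\nabla v).$$
The Dirichlet energy $\frac12\int_\Omega|\nabla v|^2dx$ is absolutely continuous in time, with derivative $-\int_\Omega\partial_tv\cdot\Delta v\,dx$. Hence
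$$
\frac{d}{dt}\int_\Omega\tfrac12|\nabla v|^2dx+\int_\Omega\big[|\partial_tv|^2-\partial_tv\cdot f(t,x,v,\nabla v)\big]dx=\int_\Omega\partial_tv\cdot\operatorname{Res}(v)\,dx. \tag{2}
$$

**Assumption 2.** There is $y^*\in X$ with $\operatorname{Res}(y^*)=0$.

Both assumptions are in force throughout, and $\mathbf Y\subset\mathbb R^m$ is a compact set containing the range of $y^*$. The scalar counterexamples require small changes of the residual, which the next proposition provides.

**Proposition 1.** *Let $m=1$, $q>n+2$ and $v\in X$. There are an open neighborhood $\mathcal U$ of $\operatorname{Res}(v)$ in $L^q(Q)$ and a continuous map $g\mapsto v[g]$ from $\mathcal U$ to $W^{2,1}_q(Q)$ such that $v[\operatorname{Res}(v)]=v$. For every bounded $g\in\mathcal U$, one has $v[g]\in X$ and $\operatorname{Res}(v[g])=g$.*

*Proof.* See Appendix A. ∎

## 4 Measure-valued solutions

Let $\mathbf Z=\mathbb R^m\times\mathbb R^{m\times n}$. Its points are written $z=(z_0,\bar z)$ with $\bar z=(z_1,\dots,z_n)$. The variable $z_0$ stands for the time derivative and $\bar z$ for the gradient.

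**Definition 1 (Young measure).** A Young measure is a measurable family $\mu=(\mu_{(t,x)})_{(t,x)\in Q}$ of probability measures on $\mathbf Y\times\mathbf Z$. Its occupation measure is $d\hat\mu=d\mu_{(t,x)}\,dx\,dt$. It has *finite $k$-moments* if $\int|z|^kd\hat\mu<\infty$.

Under an integral with respect to $\mu$ or $\hat\mu$, the letter $f$ means $f(t,x,y,\bar z)$. The total derivatives of a function $\phi(t,x,y)$ are
$$D_0\phi=\partial_t\phi+(\partial_y\phi)z_0,\qquad D_j\phi=\partial_{x_j}\phi+(\partial_y\phi)z_j\quad(1\le j\le n).$$

**Definition 2 (Renormalized emv solutions).** We denote by $\mathcal S$ the set of Young measures with finite $2p$-moments that satisfy the following identities.

*Integration by parts.* For $\beta\in C^1(\overline Q\times\mathbb R^m)$ and $1\le j\le n$,
$$\int D_0\beta\,d\hat\mu=-\int_\Omega\beta(0,x,y_0(x))\,dx\qquad\text{if }\beta(T,\cdot,\cdot)=0, \tag{3a}$$
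$$\int D_j\beta\,d\hat\mu=\int_0^T\!\!\int_{\partial\Omega}\beta(t,x,0)\,\eta_j\,dS\,dt. \tag{3b}$$

*Weak formulation.* For $\phi\in C^1(\overline Q\times\mathbb R^m;\mathbb R^m)$ such that $\phi(t,x,0)=0$ when $x\in\partial\Omega$,
$$\int\Big[\phi\cdot(z_0-f)+\sum_{j=1}^nD_j\phi\cdot z_j\Big]d\hat\mu=0. \tag{4}$$

*Dissipation.* For $\varphi\in C_c^\infty((0,T))$,
$$\int\Big[\varphi(t)\big(|z_0|^2-z_0\cdot f\big)-\tfrac12\varphi'(t)|\bar z|^2\Big]d\hat\mu=0. \tag{5}$$

By the chain rule and (2), the Dirac measure $\delta^*=\delta_{(y^*,\partial_ty^*,\nabla y^*)}$ belongs to $\mathcal S$.

**Remark 1.** These are the occupation-measure identities of [1, Section 6], written for (1) and for the test functions that eliminate the boundary measure. Identities (3) and (4) come from [2], and (5) was added in [1]. The emv solutions of [1, Definition 6] are only required to satisfy (4) for $\phi$ affine in $y$. The word "renormalized" refers to the use of all $\phi$. Our counterexamples are therefore also emv solutions in the sense of [1].

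**Definition 3 (Moment classes).** Let $M=(M_k)_{k\ge1}$ be a nondecreasing sequence with $M_1\ge1$. We denote by $\mathcal S_M$ the set of $\mu\in\mathcal S$ for which there is a constant $C$ such that
$$\int|\bar z|^kd\hat\mu\le(CM_k)^k\qquad\text{for all }k\ge1.$$

Every $\mathcal S_M$ contains $\delta^*$. Every element of $\mathcal S$ with finite moments of all orders lies in some $\mathcal S_M$.

Two tools are common to our constructions. The first turns a convergent series into a profile that vanishes at a finite point.

**Proposition 2.** *Let $\alpha>0$ and suppose that $\sum_kM_k^{-\alpha}<\infty$. There is an increasing function $\rho\in C^1([0,1])$, smooth on $(0,1]$, with $\rho(0)=0$ and $\rho(1)=1$, such that $\gamma=\rho'/\rho$ and $\nu=(1/\gamma)'$ satisfy, on $(0,1]$,*
$$\gamma\ge\gamma(1)>0,\qquad 0\le\nu\le2,\qquad|\nu'|\le6\gamma,\qquad\rho\,\gamma^{k/\alpha}\le(CM_k)^k\quad(k\ge1). \tag{6}$$

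*Proof.* See Appendix B. ∎

The second shows that (5) can be arranged at the end, provided that $f$ fluctuates enough.

**Proposition 3.** *Let $\mu^0$ be a Young measure with finite moments of all orders that satisfies (3) and (4), and under which $z_0$ is a function of $(t,x,y)$. Let $\bar f$ be the conditional mean of $f$ given $(t,x,y)$. Suppose that $\mathcal E(t)=\frac12\int_\Omega\langle\mu^0_{(t,x)},|\bar z|^2\rangle dx$ is absolutely continuous, and set*
$$\mathcal D=\mathcal E'+\int_\Omega\langle\mu^0_{(t,x)},|z_0|^2-z_0\cdot\bar f\rangle\,dx,\qquad\mathcal V=\int_\Omega\langle\mu^0_{(t,x)},|f-\bar f|^2\rangle\,dx.$$
*If $|\mathcal D|\le\mathcal V/4$ almost everywhere, then some $\mu\in\mathcal S$ has finite moments of all orders and the same $(y,\bar z)$-marginals as $\mu^0$.*

*Proof.* Let $\tau=\frac12-(\frac14-\mathcal D/\mathcal V)^{1/2}$ where $\mathcal V>0$, and $\tau=0$ elsewhere. Then $|\tau|\le\frac12$. Let $\mu$ be the image of $\mu^0$ under $z_0\mapsto z_0+\tau(t)(f-\bar f)$. All its moments are finite.

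In (3) and (4), the variable $z_0$ appears linearly, with coefficients depending only on $(t,x,y)$. These identities are therefore preserved. Moreover,
$$\mathcal E'+\int_\Omega\langle\mu_{(t,x)},|z_0|^2-z_0\cdot f\rangle\,dx=\mathcal D+(\tau^2-\tau)\mathcal V=0,$$
which is (5). ∎

We can now state the results.

**Theorem 1 (Concentration).**

1. *If $p<2$, or if $m=1$ and $p=2$, then $\mathcal S=\{\delta^*\}$.*
2. *If $m=1$, $p>2$ and $\sum_kM_k^{2-p}=\infty$, then $\mathcal S_M=\{\delta^*\}$.*
3. *If $p\ge2$ and $\sum_kM_k^{2-2p}=\infty$, then $\mathcal S_M=\{\delta^*\}$ for every $m$.*

For the converse in the scalar case, we assume that $f$ has a leading part of order $p$.

**Assumption 3.** One has $m=1$ and $p>2$. As $R\to\infty$, the functions $R^{-p}f(t,x,y,R\xi)$ converge locally uniformly to a function $f_p(t,x,y,\xi)$.

This holds for $f=|\xi|^p$, and for every polynomial of degree $p\ge3$ in $\xi$.

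**Definition 4 (Admissible functions).** Under Assumption 3, a function $v\in X$ is *admissible* if its range lies in the interior of $\mathbf Y$ and, for some $c_0>0$,
$$\max_{|\omega|=1}\ \operatorname{Res}(v)\,f_p(t,x,v,\omega)\ \ge\ c_0|\operatorname{Res}(v)|\qquad\text{a.e. in }Q. \tag{7}$$

For $f=|\xi|^p$, condition (7) says that $v$ is a supersolution. For $f=\xi_1^3$ it holds for every $v$.

**Theorem 2 (Non-concentration for scalar equations).** *Let Assumption 3 hold.*

1. *Suppose that $\sum_kM_k^{2-p}<\infty$. For every admissible $v$ and every $\varepsilon>0$, there is $\mu\in\mathcal S_M$, with finite moments of all orders, such that*
$$|y-v(t,x)|\le\varepsilon\qquad\hat\mu\text{-almost everywhere}.$$
2. *Suppose that the range of $y^*$ lies in the interior of $\mathbf Y$, and that $f_p(t,x,y^*(t,x),\omega)\ne0$ for at least one $(t,x,\omega)$. Then*
$$\mathcal S_M=\{\delta^*\}\iff\sum_kM_k^{2-p}=\infty.$$

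**Theorem 3 (Non-concentration for systems).** *Let $y_0=0$ and $y^*=0$, and consider either of the following systems.*

- *(a) The harmonic map heat flow into $S^2$, with the north pole $\mathsf n=(0,0,1)$ moved to the origin: $m=3$, $p=2$, $f=|\xi|^2(y+\mathsf n)$ and $\mathbf Y=S^2-\mathsf n$.*
- *(b) The system with $m=2$, $p>2$ and $f=-i|\xi_1|^{p-1}\xi_1$. Here $\mathbb R^2=\mathbb C$, $\xi_1$ is the first column of $\xi$, and $\mathbf Y$ is any compact neighborhood of $0$.*

*If $\sum_kM_k^{2-2p}<\infty$, then $\mathcal S_M$ contains a measure with finite moments of all orders that is not concentrated on $\{y=0\}$. Consequently $\mathcal S_M=\{\delta^*\}$ if and only if $\sum_kM_k^{2-2p}=\infty$.*

**Remark 2.** The class $M_k=k^{1/s}$ consists of the solutions with $\int\exp(c|\bar z|^s)\,d\hat\mu<\infty$ for some $c>0$. The critical values are $s=p-2$ for scalar equations and $s=2p-2$ for systems, and concentration holds at these values. For cubic scalar equations, the condition $\sum_k 1/M_k=\infty$ is Carleman's condition from the moment problem.

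**Remark 3.** For $f=|\xi|^p$, condition (7) is also necessary for the conclusion of Theorem 2(1). By (3), (4) and Jensen's inequality, the barycenter $\langle\mu_{(t,x)},y\rangle$ of any $\mu\in\mathcal S$ is a distributional supersolution. This property passes to uniform limits by weak lower semicontinuity.

## 5 Proof of Theorem 1

Fix $\mu\in\mathcal S$ and $\lambda\ge0$, and define
$$\theta=e^{-\lambda t}(y-y^*),\qquad\zeta=e^{-\lambda t}(\bar z-\nabla y^*),\qquad F=e^{-\lambda t}\big(f-f(t,x,y^*,\nabla y^*)\big).$$
The function $\theta$ is bounded, and
$$|F|\le C_0|\theta|+C_1(|\zeta|+|\zeta|^p), \tag{8}$$
where $C_0$ does not depend on $\lambda$. To see this, first replace $y^*$ by $y$ with the bounded gradient $\nabla y^*$ fixed. Then replace $\nabla y^*$ by $\bar z$, using that $f$ is $C^1$ if $|\bar z-\nabla y^*|\le1$, and the growth bound otherwise.

The following lemma extends the squared-error identity of [1], integrated in space, to arbitrary functions of the error.

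**Lemma 1.** *Let $H\in C^2(\mathbb R^m)$, with gradient $H'$ and Hessian $H''$, satisfy $H(0)=0$ and $H'(0)=0$. For almost every $t_1\in(0,T)$,*
$$\int_\Omega\langle\mu_{(t_1,x)},H(\theta)\rangle dx+\int_{\{t<t_1\}}\Big[\lambda\theta\cdot H'(\theta)+\sum_j\zeta_j\cdot H''(\theta)\zeta_j\Big]d\hat\mu=\int_{\{t<t_1\}}H'(\theta)\cdot F\,d\hat\mu. \tag{9}$$

*Proof.* Let $\varphi\in C^1([0,T])$ with $\varphi(T)=0$, and put $\phi=\varphi e^{-\lambda t}H'(\theta)$. We use $\varphi H(\theta)$ in (3a), $\psi\cdot\phi$ with $\psi\in C^1(\overline Q;\mathbb R^m)$ in (3b), and $\phi$ in (4).

To justify these choices, extend $y^*$ constantly outside $[0,T]$ and mollify it in time. The approximations are $C^1$ and vanish on $\partial\Omega$. They converge uniformly together with their gradients, and their time derivatives converge in $L^2$. This suffices to pass to the limit in the three identities.

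Identity (3a) gives
$$\int\phi\cdot(z_0-\partial_ty^*)\,d\hat\mu=\int\big[-\varphi'H(\theta)+\lambda\varphi\,\theta\cdot H'(\theta)\big]d\hat\mu.$$
Identity (3b) gives $\int(\partial_{x_j}\psi\cdot\phi+\psi\cdot D_j\phi)\,d\hat\mu=0$. By density in $L^2(0,T;H^1(\Omega))$, we may take $\psi=\partial_{x_j}y^*$. Sum over $j$, use the equation for $y^*$, and subtract the result from (4). Since $D_j\phi=\varphi e^{-\lambda t}H''(\theta)\zeta_j$, we obtain
$$\int\phi\cdot(z_0-\partial_ty^*)\,d\hat\mu+\int\varphi\Big[\sum_j\zeta_j\cdot H''(\theta)\zeta_j-H'(\theta)\cdot F\Big]d\hat\mu=0.$$
As $\varphi$ is arbitrary, the last two displays give (9). ∎

We also need a discrete form of Osgood's lemma.

**Lemma 2.** *Let $u\colon[0,b]\to[0,\infty)$ satisfy $u(0)=0$, and let $A_k>0$ satisfy $\sum_k1/A_k=\infty$. Suppose that for all large $k$,*
$$u(s')\le u(s)+A_k(s'-s)\,u(s')+4^{-k}\qquad(0\le s\le s'\le b).$$
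*Then $u=0$.*

*Proof.* If $u\le4^{-k}$ on $[0,s]$, then $u\le4^{1-k}$ on $[0,s+1/(2A_k)]\cap[0,b]$. Start from $s=0$ and apply this with $k=l,l-1,\dots,j+1$. We find that $u\le4^{-j}$ up to the point $\min\{b,\sum_{k=j+1}^l1/(2A_k)\}$. Let $l\to\infty$, and then $j\to\infty$. ∎

If $\mu\in\mathcal S_M$, then $\int|\zeta|^kd\hat\mu\le(C'M_k)^k$ for some $C'\ge1$. Put $R_k=25C'M_k$. The Cauchy–Schwarz and Chebyshev inequalities give
$$\int_{\{|\zeta|>R_k\}}|\zeta|^pd\hat\mu\le C\,\hat\mu(|\zeta|>R_k)^{1/2}\le C\,5^{-k}. \tag{10}$$

**Systems: propagation in time.** Take $\lambda=0$ and $H=\frac12|\theta|^2$. By (9), the function $W(t)=\frac12\int_\Omega\langle\mu_{(t,x)},|\theta|^2\rangle dx$ has a continuous representative with $W(0)=0$ and
$$W(s')-W(s)=\int_{\{s<t<s'\}}(\theta\cdot F-|\zeta|^2)\,d\hat\mu. \tag{11}$$

If $p<2$, then (8) and Young's inequality bound the integrand by $C(|\theta|^2+|\theta|^{2/(2-p)})\le C|\theta|^2$. Grönwall's inequality gives $W=0$.

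If $p\ge2$ and $\mu\in\mathcal S_M$, we use $|\zeta|^p\le R_k^{p-1}|\zeta|$ on $\{|\zeta|\le R_k\}$ to get
$$\theta\cdot F-|\zeta|^2\le CR_k^{2p-2}|\theta|^2+C|\zeta|^p\mathbf 1_{\{|\zeta|>R_k\}}.$$
In case 3, estimate (10) shows that Lemma 2 applies to $u(s)=\max_{[0,s]}W$ with $A_k=CR_k^{2p-2}$. Thus $W=0$.

**Scalar equations: propagation in the state.** Let $m=1$ and $p\ge2$, and take $\lambda=C_0+2$. Fix $s_0>0$ and an upper bound $\bar s>s_0$ for $\theta$. For $s\ge s_0$, let $\chi\in C^1(\mathbb R;[0,1])$ be nondecreasing and zero on $(-\infty,s]$.

Apply (9) with $H'=\chi$, drop the first term, which is nonnegative, and let $t_1\to T$. Where $\chi(\theta)\ne0$ we have $C_1|\zeta|\le\theta+C_1^2|\zeta|^2/s_0$. Hence (8) gives
$$\int\big[\theta\chi(\theta)+\chi'(\theta)|\zeta|^2\big]d\hat\mu\le C\int_{\{\theta>s\}}(|\zeta|^2+|\zeta|^p)\,d\hat\mu, \tag{12}$$
where $C$ depends on $s_0$ but not on $s$ or $\chi$.

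Set $U(s)=\int_{\{\theta>s\}}|\zeta|^2d\hat\mu$, so that $U(\bar s)=0$. For $s<s'<s''$, let $\chi'$ increase to $(s''-s)^{-1}\mathbf 1_{(s,s'')}$, and then let $s''\downarrow s'$. This yields
$$U(s)-U(s')\le C(s'-s)\int_{\{\theta>s\}}(|\zeta|^2+|\zeta|^p)\,d\hat\mu.$$
For $p=2$ the last integral equals $2U(s)$. In case 2 it is at most $2R_k^{p-2}U(s)+C5^{-k}$, by (10).

In both situations Lemma 2 applies to $u(s)=U(\bar s-s)$ on $[0,\bar s-s_0]$, and gives $U(s_0)=0$. The right-hand side of (12) then vanishes, so $\theta\le s_0$ almost everywhere. Since $s_0$ is arbitrary, $\theta\le0$. The same argument applied to $(-\theta,-\zeta,-F)$ gives $\theta=0$.

**The derivative variables.** We finish as in [1]. In every case we have shown that $y=y^*$ holds $\hat\mu$-almost everywhere. By (11), $\bar z=\nabla y^*$ almost everywhere. Identity (3a) gives $\langle\mu_{(t,x)},z_0\rangle=\partial_ty^*$. Subtracting (5) for $\delta^*$ from (5) for $\mu$ then gives $\int\varphi\,|z_0-\partial_ty^*|^2d\hat\mu=0$ for every $\varphi$. Hence $\mu=\delta^*$. ∎

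## 6 Proof of Theorem 2

We place almost all the mass on the graph of a function close to $v$, and attach a thin layer to this graph. In the layer, the gradient variable has fluctuations of variance one, with rare values of large size $R$. These make $f$ of order $R^{p-2}$ on average, and the layer passes this source to the graph, where it accounts for the residual. Convergence of the series is what allows the layer to have finite thickness.

Let $\rho$ and $\gamma$ be given by Proposition 2 with $\alpha=p-2$, and fix $q>n+2$.

**Step 1: preparation of the residual.** Choose $\varepsilon_0\in(0,\varepsilon)$ such that $\mathbf Y$ contains the closed $\varepsilon_0$-neighborhood of the range of $v$. By uniform continuity, we may also require that
$$|f_p(t',x',y,\omega)-f_p(t,x,v(t,x),\omega)|\le c_0/2$$
whenever $|(t',x')-(t,x)|\le\varepsilon_0$, $|y-v(t',x')|\le\varepsilon_0$ and $|\omega|=1$.

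Take a grid of open cubes of diameter less than $\varepsilon_0$. Keep the cubes $K_i$ whose closure lies in $Q$ and on which $\operatorname{Res}(v)$ has nonzero mean. Write this mean as $\sigma_ia_i$, with $\sigma_i=\pm1$ and $a_i>0$. Each $K_i$ contains a point where (7) holds and $\sigma_i\operatorname{Res}(v)>0$. So there is a unit vector $\omega_i$ with
$$\sigma_if_p(t,x,y,\omega_i)\ge c_0/2\qquad\text{for }(t,x)\in K_i,\ |y-v(t,x)|\le\varepsilon_0. \tag{13}$$

Let $K=\bigcup_iK_i$, and regard $a,\sigma,\omega$ as locally constant functions on $K$, extended by zero. For $B\in C_c^\infty(K;[0,1])$, put $g_0=\sigma a\rho(B)$. If the grid is fine and $B=1$ outside a small subset of $K$, then $g_0$ is as close to $\operatorname{Res}(v)$ in $L^q$ as we wish. Using Proposition 1, we fix the grid and $B$ so that $g_0\in\mathcal U$ and $\|v[g_0]-v\|_\infty\le\varepsilon_0/2$.

For small $h>0$, define
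$$\Pi=ah\int_0^B\rho(u)\,du,\qquad g_h=\frac{\sigma a\rho(B)\,(1+h^2|\nabla B|^2)}{1-\Pi},\qquad v_h=v[g_h],\qquad w=v_h+\sigma hB. \tag{14}$$
In the rest of this section, $c$ and $C$ do not depend on $h$. Since $\rho$ is increasing,
$$\Pi+|\partial_t\Pi|+|\nabla\Pi|\le Ch\,\rho(B). \tag{15}$$

As $h\to0$, we have $g_h\to g_0$ in $C^1(\overline Q)$ and $v_h\to v[g_0]$ in $W^{2,1}_q$. By (P1), $\nabla v_h$ is uniformly bounded, and $\partial_tv_h-\Delta v_h$ is bounded in a Hölder norm. By (P3),
$$|\partial_tv_h|+|\nabla^2v_h|\le C\qquad\text{on }K. \tag{16}$$
For small $h$ we also have $\|v_h-v\|_\infty+h\le\varepsilon_0$.

**Step 2: the layer.** For $0<u<B(t,x)$, set
$$y^u=w-\sigma hu=v_h+\sigma h(B-u).$$
Then $|y^u-v|\le\varepsilon_0$.

For $R\ge1$, let $\kappa$ equal $R$ with probability $1/(1+R^2)$, and $-1/R$ otherwise. Then $\mathbb E\kappa=0$ and $\mathbb E\kappa^2=1$. Denote by $f_+$ and $f_-$ the two corresponding values of $f(t,x,y^u,\nabla w+\kappa\omega)$. By (13) and Assumptions 1 and 3,
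$$|f_-|\le C,\qquad cR^p-C\le\sigma f_+\le CR^p.$$
Their mean $\bar f$ is therefore a continuous function of $R$ with $cR^{p-2}-C\le\sigma\bar f\le CR^{p-2}$.

By (16) and $\gamma\ge\gamma(1)$, for small $h$ the intermediate value theorem gives $R=R(t,x,u)\ge1$ such that
$$\bar f=\partial_tw-\Delta w+\sigma\gamma(u)/h. \tag{17}$$
We take the smallest such $R$, which is a Borel function. It satisfies $c\gamma/h\le R^{p-2}\le C\gamma/h$. In particular $R$ is uniformly large for small $h$, and
$$\mathbb E|f-\bar f|^2=\frac{R^2(f_+-f_-)^2}{(1+R^2)^2}\ge cR^{2p-2}\ge c\,h^{-p/(p-2)}\,\frac{\gamma(u)}h. \tag{18}$$

Define probability measures by
$$\mu^0_{(t,x)}=(1-\Pi)\,\delta_{(v_h,\partial_tv_h,\nabla v_h)}+ah\int_0^B\rho(u)\,\mathbb E\,\delta_{(y^u,\ \partial_tw,\ \nabla w+\kappa\omega)}\,du. \tag{19}$$
They are carried by $\{|y-v|\le\varepsilon_0\}$, and $z_0$ is a function of $(t,x,y)$.

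In the layer, $z_0$ is bounded and $|\bar z|\le C(\gamma/h)^{1/(p-2)}$. So (6) gives $\int|\bar z|^kd\hat\mu^0\le(C_hM_k)^k$ for a constant $C_h$. Since $\partial_tv_h$ lies in every $L^k(Q)$, all moments of $\mu^0$ are finite.

**Step 3: the linear identities.**

**Lemma 3.** *The measure (19) satisfies (3) and (4).*

*Proof.* Put $v^u=v_h+\sigma h(B-u)_+$. Write $\partial_0=\partial_t$ and $\partial_j=\partial_{x_j}$. Since $\mathbb E\kappa=0$, for $0\le j\le n$ we have almost everywhere
$$\langle\mu^0_{(t,x)},D_j\beta\rangle=\partial_j\big[\beta(t,x,v_h)\big]+ah\int_0^1\rho(u)\,\partial_j\big[\beta(t,x,v^u)-\beta(t,x,v_h)\big]du.$$
On each cube $K_i$, the last bracket is Lipschitz with compact support, so its derivatives have integral zero. As $v_h\in X$, identities (3) follow.

For (4), put $\phi^u(t,x)=\phi(t,x,y^u(t,x))$, so that $\phi^B=\phi(t,x,v_h)$. We compute the integral of the integrand of (4) against $\mu^0_{(t,x)}$. Since $\operatorname{Res}(v_h)=g_h$, the first term of (19) contributes
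$$(1-\Pi)\big[g_h\phi^B+\operatorname{div}(\phi^B\nabla v_h)\big]=\operatorname{div}\big((1-\Pi)\phi^B\nabla v_h\big)+\phi^B\big[(1-\Pi)g_h+\nabla\Pi\cdot\nabla v_h\big].$$
By (17), $\mathbb E\kappa=0$ and $\mathbb E\kappa^2=1$, the layer contributes
$$ah\int_0^B\rho(u)\Big[\operatorname{div}(\phi^u\nabla w)-\frac{\sigma\gamma(u)}h\phi^u+\partial_y\phi(t,x,y^u)\Big]du.$$
Now $\rho\gamma=\rho'$ and $h\,\partial_y\phi(t,x,y^u)=-\sigma\partial_u\phi^u$. The last two terms therefore integrate to
$$-\sigma a\int_0^B\partial_u(\rho\phi^u)\,du=-\sigma a\rho(B)\phi^B.$$
The first term integrates to
$$\operatorname{div}\Big(ah\,\nabla w\int_0^B\rho\,\phi^u\,du\Big)-\phi^B\,\nabla\Pi\cdot\nabla w.$$

We have $\nabla\Pi\cdot(\nabla w-\nabla v_h)=\sigma ah^2\rho(B)|\nabla B|^2$. So the terms that are not divergences add up to
$$\phi^B\big[(1-\Pi)g_h-\sigma a\rho(B)(1+h^2|\nabla B|^2)\big],$$
which is zero by (14). We have shown that, for every $C^1$ function $\phi$,
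$$\Big\langle\mu^0_{(t,x)},\ \phi\,(z_0-f)+\sum_jD_j\phi\,z_j\Big\rangle=\operatorname{div}\langle\mu^0_{(t,x)},\phi\,\bar z\rangle. \tag{20}$$
Near $\partial\Omega$, the vector field on the right equals $\phi(t,x,v_h)\nabla v_h$. It vanishes on $\partial\Omega$ for the test functions in (4), and the lemma follows. ∎

**Step 4: the dissipation identity.** We check the hypothesis of Proposition 3. Put $I(t)=\int_\Omega\rho(B)\,dx$ and $G=\sigma h\Pi\nabla B$. Then
$$\mathcal E=\int_\Omega\tfrac12|\nabla v_h|^2dx+\int_\Omega\tfrac12\Pi\,(1+h^2|\nabla B|^2)\,dx+\int_\Omega\nabla v_h\cdot G\,dx.$$
Each term is absolutely continuous, and the third has derivative $\int_\Omega(\nabla v_h\cdot\partial_tG-\partial_tv_h\operatorname{div}G)\,dx$. By (15) and (16), the derivatives of the second and third terms are $O(I)$.

Next, (17) gives
$$ah\int_0^B\rho\,|\bar f|\,du\le C\int_0^B\rho'\,du=C\rho(B).$$
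Together with (15) and (16), this shows that $\mathcal D$ differs by $O(I)$ from the left-hand side of (2) for $v_h$. The right-hand side of (2) is $\int_\Omega g_h\,\partial_tv_h\,dx=O(I)$. Hence $|\mathcal D|\le CI$.

On the other hand, (18) and $\rho\gamma=\rho'$ give $\mathcal V\ge c\,h^{-p/(p-2)}I$. For small $h$, Proposition 3 applies. This proves part 1.

**Step 5: part 2.** If the series diverges, Theorem 1 applies. Suppose that it converges. By homogeneity and continuity, there are a ball in $Q$, a sign $\sigma$ and a unit vector $\omega$ such that $\sigma f_p(t,x,y,\omega)\ge c$ on the ball, for all $y$ close to $y^*(t,x)$.

Apply Proposition 1 at $y^*$, with a small nonzero smooth function $g$ of sign $\sigma$ supported in the ball. The function $v[g]$ is admissible and differs from $y^*$. Part 1 with $\varepsilon<\|v[g]-y^*\|_\infty$ gives an element of $\mathcal S_M$ other than $\delta^*$. ∎

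## 7 Proof of Theorem 3

In a system, the gradient can fluctuate along the edge of the support of the measure, and $f$ can turn this fluctuation into an outward force. We use this to let a rotationally symmetric measure grow out of a single point $(T/2,x_0)$, with $x_0\in\Omega$.

**Step 1: coordinates.** We write $y=\Phi(r,\vartheta)$, where:

- in case (a), $\Phi=(\sin r\cos\vartheta,\ \sin r\sin\vartheta,\ \cos r-1)$, $\operatorname{sn}r=\sin r$ and $e_\perp=\Phi+\mathsf n$;
- in case (b), $\Phi=re^{i\vartheta}$, $\operatorname{sn}r=r$ and $e_\perp=0$.

In both cases, the orthonormal vectors $e_r=\partial_r\Phi$ and $e_\vartheta=\partial_\vartheta\Phi/\operatorname{sn}r$ satisfy
$$\partial_re_r=-e_\perp,\qquad\partial_\vartheta e_\vartheta=-(\operatorname{sn}'r)\,e_r-(\operatorname{sn}r)\,e_\perp. \tag{21}$$

Fix a smooth function $B(\hat x)$ on the closed unit ball of $\mathbb R^n$ that equals $\frac52(|\hat x|^{-n}-1)/(2^n-1)$ for $|\hat x|\ge\frac12$, and takes values in $(\frac52,3]$ for $|\hat x|<\frac12$. It vanishes on the unit sphere. Since $\Delta|\hat x|^{-n}=2n|\hat x|^{-n-2}$, there is $c_B>0$ such that $\Delta B\ge c_B$ on $\{B\le\frac52\}$. Derivatives of $B$ are always taken with respect to $\hat x$.

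**Step 2: scales.** Apply Proposition 2 with $\alpha=2p-2$. For $t\in(T/2,T]$, evaluate $\rho,\gamma,\nu$ at $2t/T-1$. With a small parameter $\varepsilon\in(0,1]$, set
$$a=\frac\rho3,\qquad\lambda=\frac{a'}a=\frac{2\gamma}T,\qquad R=\Big(\frac\lambda\varepsilon\Big)^{1/(2p-2)},\qquad d=R^{1-p},\qquad L=R^{2-p}.$$
Here primes denote time derivatives. By (6), $\lambda'=-\nu\lambda^2$ and $|\nu'|\le6\lambda$. In case (a), $L=1$.

Introduce
$$\hat x=\frac{x-x_0}d,\qquad s=\frac rL,\qquad b(t,x)=LB(\hat x),\qquad G(t,x,r)=a\,(B(\hat x)-s)_+,$$
with $G=0$ for $|\hat x|\ge1$ and for $t\le T/2$. The function $G$ will be the mass that lies beyond radius $r$.

We have $\nabla b=R\nabla B$ and $\Delta b=R^p\Delta B$. Since $L\lambda=\varepsilon R^p$, on $\{r<b\}$ we also have
$$\nabla G=\frac aL\,\nabla b,\qquad\partial_tG=\frac aL\,\varepsilon R^pP,\qquad P=B-s+\nu\Big(\frac{p-2}{2p-2}\,s-\frac12\,\hat x\cdot\nabla B\Big). \tag{22}$$

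Let $C_*$ be a bound for $|\Delta B|+|P|$ that does not depend on $\varepsilon$, and put $A=6C_*$. Since $R\to\infty$ uniformly in $t$ as $\varepsilon\to0$, we can fix $\varepsilon\le c_B/C_*$ so small that the balls $\{|\hat x|\le1\}$ stay in a compact subset of $\Omega$, and $\Phi(r,\vartheta)\in\mathbf Y$ for $r\le3L$.

For $0\le s\le B(\hat x)$, define
$$V(t,\hat x,s)=\int_s^{B(\hat x)}\big[A\mathbf 1_{\{s'>2\}}+\Delta B(\hat x)-\varepsilon P(t,\hat x,s')\big]ds'. \tag{23}$$
This function is bounded and nonnegative. Indeed, the integrand is nonnegative if $B\le\frac52$ or $s\ge2$, and in the remaining case $V\ge A/2-3C_*=0$.

**Step 3: the measure.** Let $N$ be large. From now on, $c$ and $C$ depend neither on $N$ nor on $t$. Put
$$J(\kappa)=-\kappa^2\cot s\quad\text{in case (a)},\qquad J(\kappa)=\kappa\big((\partial_1B)^2+\kappa^2\big)^{(p-1)/2}-\frac{\kappa^2}s\quad\text{in case (b)}.$$
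For $2<s\le3$, the quantity $J(2N)+2J(-N)$ equals $6N^2|\cot s|$ in case (a), and $(2^p-2+o(1))N^p$ in case (b). In both cases it lies between $cN^p$ and $CN^p$.

Let $\varpi=A/(J(2N)+2J(-N))$ for $s>2$, and $\varpi=0$ for $s\le2$. Let $(\iota,\kappa)$ have the following law.

| $(\iota,\kappa)$ | $(1,0)$ | $(-1,0)$ | $(0,2N)$ | $(0,-N)$ | $(0,0)$ |
|---|---|---|---|---|---|
| probability | $1/4$ | $1/4$ | $\varpi$ | $2\varpi$ | $1/2-3\varpi$ |

This law depends only on $(\hat x,s)$. It satisfies $\mathbb E\iota=\mathbb E\kappa=0$, $\iota\kappa=0$, $\mathbb E\iota^2=\frac12$ and
$$\mathbb EJ(\kappa)=A\mathbf 1_{\{s>2\}},\qquad\mathbb E|\kappa|^p\le C,\qquad\mathbb E|\kappa|^{2p}\ge cN^p\mathbf 1_{\{s>2\}}. \tag{24}$$

With $\mathbf e_1$ the first basis vector of $\mathbb R^n$ and $\bar f=\mathbb Ef$, set
$$\bar z=R\Big[e_r\otimes\big(\nabla B+\iota\sqrt{2V}\,\mathbf e_1\big)+\kappa\,e_\vartheta\otimes\mathbf e_1\Big],\qquad z_0=\varepsilon R^pP\,e_r+(\bar f\cdot e_\vartheta)\,e_\vartheta.$$
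In both cases $\bar f\cdot e_\vartheta$ does not depend on $\vartheta$, and
$$f\cdot e_r-R^2\kappa^2\,\frac{\operatorname{sn}'r}{\operatorname{sn}r}=R^pJ(\kappa),\qquad f=(f\cdot e_r)e_r+(f\cdot e_\vartheta)e_\vartheta+|\bar z|^2e_\perp. \tag{25}$$

For $t>T/2$ and $|\hat x|<1$, define
$$\mu^0_{(t,x)}=(1-aB)\,\delta_{(0,0,0)}+\frac aL\int_0^b\!\!\int_0^{2\pi}\mathbb E\,\delta_{(\Phi(r,\vartheta),\,z_0,\,\bar z)}\,\frac{d\vartheta}{2\pi}\,dr, \tag{26}$$
and let $\mu^0_{(t,x)}=\delta_{(0,0,0)}$ elsewhere. These are probability measures, and they are not concentrated on $\{y=0\}$ where $b>0$. Since $y$ determines $(r,\vartheta)$ for $0<r<b$, the variable $z_0$ is a function of $(t,x,y)$.

We have $|\bar z|\le CNR$ and $|z_0|+|\bar f|\le CR^p$, while $aR^k\le(CM_k)^k$ by (6). So all moments are finite, and $\bar z$ satisfies the bound of Definition 3.

**Step 4: the linear identities.**

**Lemma 4.** *The measure (26) satisfies (3) and (4).*

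*Proof.* It suffices to prove (3) for smooth $\beta$. Let $\bar\beta(t,x,r)$ be the mean of $\beta(t,x,\Phi(r,\vartheta))$ over $\vartheta$. Integration by parts in $r$ gives
$$\langle\mu^0_{(t,x)},\beta\rangle=\beta(t,x,0)+\int_0^\infty G\,\partial_r\bar\beta\,dr.$$
By (22) and (6), $G$ is Lipschitz in $(t,x)$, including across $t=T/2$.

Now differentiate this formula. By (22), the derivatives of $G$ are $a/L$ times the radial components of $z_0$ and $\mathbb Ez_j$. The angular component of $z_0$ does not contribute to $\langle\mu^0_{(t,x)},D_0\beta\rangle$, because $(\partial_y\beta)e_\vartheta$ has mean zero in $\vartheta$. Hence
$$\partial_j\langle\mu^0_{(t,x)},\beta\rangle=\langle\mu^0_{(t,x)},D_j\beta\rangle\qquad(0\le j\le n),$$
and (3) follows by integration.

In (4), the atom at the origin contributes nothing. By (21),
$$e_r\cdot(\partial_y\phi)e_r=\partial_r(\phi\cdot e_r)+\phi\cdot e_\perp,\qquad e_\vartheta\cdot(\partial_y\phi)e_\vartheta=\frac{\partial_\vartheta(\phi\cdot e_\vartheta)}{\operatorname{sn}r}+\frac{\operatorname{sn}'r}{\operatorname{sn}r}\,\phi\cdot e_r+\phi\cdot e_\perp.$$
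In $\mathbb E\sum_jz_j\cdot(\partial_y\phi)z_j$, these two expressions appear with coefficients $|\nabla b|^2+R^2V$ and $R^2\,\mathbb E\kappa^2$. There is no mixed term, since $\mathbb E\kappa=0$ and $\iota\kappa=0$. The terms in $\phi\cdot e_\perp$ cancel the normal part of $f$ in (25), and the angular parts of $z_0$ and $\bar f$ cancel each other.

Let $\psi(t,x,r)$ be the mean of $\phi\cdot e_r$ over $\vartheta$. By (24) and (25), the mean of the integrand of (4) over $(\iota,\kappa,\vartheta)$ is
$$R^p\big(\varepsilon P-A\mathbf 1_{\{s>2\}}\big)\psi+\nabla b\cdot\nabla_x\psi+\big(|\nabla b|^2+R^2V\big)\partial_r\psi. \tag{27}$$
At $r=0$ the vector $e_r$ has mean zero, so $\psi(t,x,0)=0$. Moreover $V=0$ at $r=b$, and $R^2/L=R^p$. Therefore (23) gives
$$\int_0^bR^2V\,\partial_r\psi\,dr=R^p\int_0^b\big(A\mathbf 1_{\{s>2\}}+\Delta B-\varepsilon P\big)\psi\,dr.$$
With $\Psi=\int_0^b\psi\,dr$, the integral of (27) over $(0,b)$ is thus
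$$\Psi\,\Delta b+\nabla b\cdot\nabla\Psi=\operatorname{div}(\Psi\nabla b).$$
Since $\Psi=0$ on $\{|\hat x|=1\}$, its integral in $x$ vanishes for every $t$. This proves (4). ∎

**Step 5: the dissipation identity.** For $t>T/2$,
$$\mathcal E(t)=\tfrac12\,a\,d^nR^2\int_{|\hat x|<1}\int_0^{B}\big(|\nabla B|^2+V+\mathbb E\kappa^2\big)\,ds\,d\hat x.$$
The double integral is an affine function of $\nu$, whose coefficients are independent of $t$ and bounded uniformly in $N$. The logarithmic derivatives of $a$, $d$ and $R$ are $O(\lambda)$, and so is $\nu'$. Hence
$$|\mathcal E'|\le C\lambda\,a\,d^nR^2\le C\,a\,d^nR^{2p}.$$
By (6), the right-hand side is bounded, and $\mathcal E(t)\to0$ as $t\downarrow T/2$. So $\mathcal E$ is Lipschitz on $[0,T]$. Since $|z_0|+|\bar f|\le CR^p$, we get $|\mathcal D|\le C\,a\,d^nR^{2p}$.

On the other hand, $|f|\ge R^p|\kappa|^p$, and the set $\{2<s<B(\hat x)\}$ has positive measure. By (24),
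$$\mathcal V\ge(cN^p-C)\,a\,d^nR^{2p}.$$
For large $N$, Proposition 3 applies and gives the required measure. The final equivalence follows from Theorem 1. ∎

**Remark 4.** In case (a), all derivative variables of $\mu^0$ are tangent to the sphere. Proposition 3 then adds to $z_0$ a normal component of conditional mean zero, which Definition 2 allows. Theorem 3 makes no claim about a formulation that imposes both (5) and the tangency of $z_0$.

## 8 Relation to occupation measure relaxations

The linear program of [2] bounds an integral cost from below by minimizing it over the solutions of the linear equations. For nonlinearities of odd degree, we can compute its value in every moment class.

**Corollary 1.** *Let $m=1$, and let $\mathbf Y$ be a compact interval whose interior contains the range of $y^*$. Let $f$ be a polynomial of odd degree $p\ge3$ in $\xi$, such that $f_p(t,x,y,\cdot)\not\equiv0$ for every $(t,x,y)\in\overline Q\times\mathbf Y$. Then, for every continuous cost $\mathcal L(t,x,y)$,*
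$$\inf_{\mu\in\mathcal S_M}\int\mathcal L\,d\hat\mu=\begin{cases}\displaystyle\int_Q\mathcal L(t,x,y^*(t,x))\,dx\,dt&\text{if }\sum_kM_k^{2-p}=\infty,\\[3mm]\displaystyle\int_Q\min_{y\in\mathbf Y}\mathcal L(t,x,y)\,dx\,dt&\text{if }\sum_kM_k^{2-p}<\infty.\end{cases}$$

*Proof.* The first case is Theorem 1. In the second, the stated value is clearly a lower bound. Since $f_p$ is odd in $\xi$, compactness shows that every $v\in X$ with range in the interior of $\mathbf Y$ is admissible. This includes the functions $(1-\chi)y^*+\chi\tilde v$, where $\chi\in C_c^\infty(Q;[0,1])$ and $\tilde v$ is smooth with values in the interior of $\mathbf Y$. Such functions approximate in measure a measurable pointwise minimizer of $\mathcal L$. Theorem 2 and the uniform continuity of $\mathcal L$ conclude the proof. ∎

Restoring the boundary measure does not change this. Near $\partial Q$, the measures of Section 6 are Dirac masses on $v_h$ and its derivatives. Identity (20) holds for all $\phi$, and $\mathcal E$ is absolutely continuous up to $t=0$ and $t=T$. With the boundary measure carried by the trace of $(v_h,\nabla v_h)$, these measures therefore satisfy all the identities of [1, Section 6].

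In computations, $\mathbf Z$ is usually replaced by a ball known to contain the derivatives of $y^*$. By Theorem 1, the linear program is then exact for every polynomial system of the form (1). In the setting of Corollary 1, however, the hierarchy cannot converge uniformly in the radius of that ball, unless the two values in the corollary agree.

To see this, take a polynomial cost and fix an order of the hierarchy, which involves finitely many linear constraints. By Richter's theorem [19, Theorem 1.24], the integrals of finitely many integrable functions can be matched by a nonnegative measure with finite support. Apply this to a nearly optimal measure from Corollary 1. The resulting measure is feasible at the given order for every sufficiently large ball. So, as the radius grows, the lower bound at any fixed order becomes no better than $\int_Q\min_{\mathbf Y}\mathcal L$, a value that does not involve the PDE.

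## 9 Conclusion

For gradient-dependent nonlinearities, concentration is governed by the growth of the whole sequence of gradient moments. The two exponents come from two different mechanisms. When the gradient variable has size $R$, spurious mass in a system needs a time of order $R^{2-2p}$ to double. In a scalar equation, it also needs a distance of order $R^{2-p}$ in the state variable. Concentration fails when infinitely many doublings fit into a bounded interval.

The criterion is exact for every nondegenerate scalar equation. For systems, it is optimal over the class of growth $p$ and exact for the two systems of Theorem 3. Particular systems, such as decoupled ones, need less, and we have not determined the threshold of each individual system.

## Appendix A. Proof of Proposition 1

Let $E$ be the subspace of $W^{2,1}_q(Q)$ with zero initial and lateral values. By (P1) and Assumption 1, the map $u\mapsto\operatorname{Res}(v+u)$ is of class $C^1$ from $E$ to $L^q(Q)$. Its derivative at $0$ is $\partial_t-\Delta-\partial_\xi f\cdot\nabla-\partial_yf$, with bounded coefficients evaluated along $v$. This is an isomorphism by (P2), and the inverse function theorem gives $\mathcal U$ and $v[g]$.

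If $g$ is bounded, then $u=v[g]-v$ satisfies
$$\partial_tu-\Delta u=g-\operatorname{Res}(v)+f(t,x,v[g],\nabla v[g])-f(t,x,v,\nabla v).$$
The right-hand side belongs to $L^{q'}(Q)$ for every finite $q'\ge q$. Existence in $W^{2,1}_{q'}$ and uniqueness in $W^{2,1}_q$, both given by (P2), show that $v[g]\in X$. ∎

## Appendix B. Proof of Proposition 2

For $\ell\ge0$, set
$$\Theta(\ell)=c_M\sum_{j\ge1}M_j^{-\alpha}\frac{j}{(j+\ell)^2},\qquad c_M=\Big(\sum_{j\ge1}M_j^{-\alpha}\Big)^{-1}.$$
The function $\Theta$ is smooth, positive and decreasing, and $\int_0^\infty\Theta=1$. Termwise differentiation gives $0\le-\Theta'\le2\Theta$ and $0\le\Theta''\le6\Theta$.

The map $u(\ell)=\int_\ell^\infty\Theta$ is a decreasing bijection from $[0,\infty)$ onto $(0,1]$. Define $\rho(u(\ell))=e^{-\ell}$ and $\rho(0)=0$. Since $d\ell/du=-1/\Theta$, we have
$$\gamma=\frac1\Theta,\qquad\nu=-\frac{\Theta'}\Theta,\qquad\frac{d\nu}{du}=\Big(\frac{\Theta''}\Theta-\frac{\Theta'^2}{\Theta^2}\Big)\gamma.$$
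This gives the first three estimates in (6).

Keeping only the terms $j\le k$ and using that $M$ is nondecreasing, we get $\Theta(\ell)\ge\frac12c_MM_k^{-\alpha}(1+\ell/k)^{-2}$. Hence
$$\rho\,\gamma^{k/\alpha}\le\Big[(2/c_M)^{1/\alpha}\,M_k\,(1+\ell/k)^{2/\alpha}e^{-\ell/k}\Big]^k\le(CM_k)^k.$$
Finally, $\rho'=e^{-\ell}/\Theta\le Ce^{-\ell}(1+\ell)^2$ tends to zero as $u\to0$. So $\rho\in C^1([0,1])$. ∎
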